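# When Patience Helps: Three Regret Rates for Online Pricing with Patient Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller announces prices from a finite grid to $T$ adversarially chosen buyers. Each buyer takes the cheapest price in her waiting window if she can afford it. The regret against the best fixed price is known to be $\Theta(\sqrt T)$ when nobody waits, and $\tilde\Theta(T^{2/3})$ in general. We ask which populations of buyers make patience costly, and find the minimax rate for every set of (value, patience) types. It is decided by the largest amount $D$ by which a type of higher value outwaits a type of lower value. The regret is $\tilde\Theta(T^{2/3})$ if $D>0$, $\Theta(\sqrt T)$ if $D=0$, and $\Theta(\log T)$ if $D<0$. Thus patience can make adversarial pricing exponentially easier. The upper bounds need the condition only for expected patience, and the seller needs to know only $D$, not the types.

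## 1 Introduction

A seller who does not know her demand has to experiment with prices, and buyers who can wait will take advantage of the experiments. Feldman, Koren, Livni, Mansour and Zohar [6] quantified the damage. With two prices and buyers who wait at most one day, the minimax regret rises from $\sqrt T$ to roughly $T^{2/3}$, because each price reduction acts as a switching cost.

An announced reduction has two effects, however. Some buyers who would have paid the old price wait and pay less. Others, who could not afford the old price, wait and become customers. The construction in [6] keeps only the first effect, by making just the high-value buyers patient. The opposite population, in which bargain hunters wait and eager customers do not, is at least as natural.

In this paper we fix the set of (value, patience) pairs that may occur, and call it the *market*. An adversary decides which of these types arrives on each day, if any. Our contributions are as follows.

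(i) We classify all markets. Apart from trivial ones, their minimax regret is $\Theta(\log T)$, $\Theta(\sqrt T)$ or $\tilde\Theta(T^{2/3})$, according to the sign of one integer, the *patience gap*.

(ii) We give an algorithm that attains these rates from daily revenue alone. It also handles adversarial values with random patience, where only the means matter. If buyers of higher value wait less on average, its regret is logarithmic. If patience is drawn from any one unknown distribution, regardless of value, its regret is $O(\sqrt T)$.

(iii) We prove lower bounds that also match the dependence on the gap and on the maximal patience.

All three rates occur with two values and a single day of patience:

| Patience at value $1/2$ | Patience at value $1$ | Minimax regret |
|---|---|---|
| 0 | 1 | $\tilde\Theta(T^{2/3})$ |
| 1 | 1 | $\Theta(\sqrt T)$ |
| 1 | 0 | $\Theta(\log T)$ |

In the last row the sequence of values is arbitrary, and no margin between the two prices is assumed. Yet the seller does far better than she could if nobody waited. When she is unsure which price is best she randomizes, and random prices discriminate between the two types. The extra revenue pays for the variance of her estimates.

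After reviewing related work, we state the model and results in Section 2. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 some open questions.

### 1.1 Related work

Kleinberg and Leighton [11] studied pricing without patience. For $n$ prices and patience at most $\hat\tau$, Feldman et al. [6] obtained regret $O((\hat\tau n\log n)^{1/3}T^{2/3})$. Koren, Livni and Mansour [12] obtained $\tilde O(\hat\tau^{1/3}T^{2/3})$, even for a continuum of prices. To our knowledge, no exponent below $2/3$ was known for adversarial markets in which buyers wait.

The lower bound of [6] rests on the bound of Dekel et al. [5] for bandits with switching costs, whose logarithmic factor was recently settled by Gan [9]. Our Section 4.1 follows the reduction strategy of [6] and adapts it to an arbitrary pair of types. Cesa-Bianchi et al. [4] classify switching-cost problems by their feedback graph. Here the feedback is fixed, and the population decides whether switching is costly at all.

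It is classical that a seller who knows her demand can profit from markdowns when high-value customers are less patient; see Su [16] and Besbes and Lobel [2]. Learning with stochastic patient buyers is studied in [13, 19]. Feng, Zhu and Jasin [7] find phase transitions in the length of a price-protection window under stochastic demand. Our values are adversarial.

The algorithm borrows several tools: epochs of constant price [6], exponential weights with importance weighting [1], log-barrier updates [8, 18], the fixed-point method for competing with transformations of one's own play [3, 10], and Matérn's hard-core point process [14]. Cancelling variance against a negative term is the idea behind fast rates for prediction with abstention [15, 17]. The new steps are to extract such a term from patient buyers, and to handle unknown patience levels by a fixed point involving medians.

## 2 Setup and Main Results

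We use the model of [6]. Prices lie in $P=\{0,\frac1n,\dots,1\}$, where $n\ge2$. Buyer $t\in\{1,\dots,T\}$ has value $v_t$ and patience $\tau_t\in\{0,\dots,\hat\tau\}$, where $\hat\tau\ge1$. Rounding values down to $P$ changes nothing, so we assume $v_t\in P$. A day with $v_t=0$ is called *empty*.

Write $y_t(a)=\min\{p_t,\dots,p_{t+a}\}$. Buyer $t$ pays
$$\beta_t=y_t(\tau_t)\,\mathbb 1\{y_t(\tau_t)\le v_t\},$$
on the earliest day of her window that attains the minimum. By the start of day $t$, the seller must have announced $p_1,\dots,p_{t+\hat\tau}$. At the end of the day she sees only the total revenue $R_t$ received on that day. The buyers are chosen in advance, and
$$\mathrm{Regret}_T=\max_{p\in P}\sum_{t=1}^T p\,\mathbb 1\{p\le v_t\}-\mathbb E\sum_{t=1}^T\beta_t .$$
Discarding payments made after day $T$, as in [6], increases the regret by at most $\hat\tau$ and affects none of our results.

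A *market* is a set $\mathcal M\subseteq(P\setminus\{0\})\times\{0,\dots,\hat\tau\}$. Let $\mathrm{Regret}_T(\mathcal M)$ be the minimax regret over sequences in which every day is empty or has $(v_t,\tau_t)\in\mathcal M$. If all types have the same value, it is zero. Otherwise, define the *patience gap*
$$D(\mathcal M)=\max\{\tau'-\tau:\ (v,\tau),(v',\tau')\in\mathcal M,\ v<v'\}.$$

### 2.1 Main Results

**Theorem 1.** *For every market with at least two distinct values,*
$$\mathrm{Regret}_T(\mathcal M)=\begin{cases}\Theta(\log T)&\text{if }D(\mathcal M)<0,\\ \Theta(\sqrt T)&\text{if }D(\mathcal M)=0,\\ \tilde\Theta(T^{2/3})&\text{if }D(\mathcal M)>0,\end{cases}$$
*with constants depending only on $n$ and $\hat\tau$.*

The upper bounds hold more generally. Keep the values arbitrary, but let $\tau_1,\dots,\tau_T$ be random. They may have any joint law that is independent of the seller's coins. Put $\mu_t=\mathbb E\tau_t$. For real $D\in[-\hat\tau,\hat\tau]$, say that the buyers have *gap at most $D$* if
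$$\mu_t-\mu_s\le D\qquad\text{whenever }0<v_s<v_t .$$

**Theorem 2.** *Let $T\ge2$. Tuned using only $n,\hat\tau,T$ and $D$, Algorithm 1 guarantees, for all buyers with gap at most $D$,*
$$\mathrm{Regret}_T\le\begin{cases}O\!\left(n^2\hat\tau^2|D|^{-1}\log T\right)&\text{if }D<0,\\[2pt] O\!\left(\sqrt{\hat\tau nT\log n}+(Dn\log n)^{1/3}T^{2/3}\right)&\text{if }D\ge0.\end{cases}$$

The constants here are absolute. The unrestricted case $D=\hat\tau$ recovers the bound of [6].

**Theorem 3.** *For every $\hat\tau$ and every integer $D\in[-\hat\tau/4,\hat\tau]$, some market with patience gap $D$ has, for all sufficiently large $T$, minimax regret*
$$\Omega(\hat\tau^2|D|^{-1}\log T)\ \text{ if }D<0,\qquad \Omega(\sqrt{\hat\tau T})\ \text{ if }D=0,\qquad\tilde\Omega(D^{1/3}T^{2/3})\ \text{ if }D>0 .$$
*The constants depend only on $n$.*

## 3 Algorithm

We identify the price $i/n$ with $i\in\{1,\dots,n\}$. For distributions $x,w,\lambda$ on this set, $X,W,\Lambda$ denote their distribution functions, so that $X_i=x_1+\dots+x_i$. The point mass at $k$ is $e_k$. Put $V(z)=z(1-z)$, applied coordinatewise to vectors.

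We first explain the idea. Suppose the seller redraws her price from $x$ at well-separated random times of density $\rho$. The lowest price seen by a buyer of mean patience $\mu$ then has distribution function $X+\rho\mu V(X)$. Extra mass at or below level $i$ brings revenue from buyers of value $i/n$ and loses revenue from those of higher value.

If $D\le0$, some threshold $\theta_i$ separates the mean patiences of these two groups. The seller then earns at least what the distribution function $X_i+\rho\theta_iV(X_i)$ would earn from impatient buyers, plus a bonus proportional to $|D|V(X)$. She does not know the thresholds, so she runs one learner for the price and a second for the thresholds.

**Random epochs.** Fix an integer $L\ge3\hat\tau$ and draw independent uniform variables $U_s\in[0,1]$, $s\in\mathbb Z$. Day $s$ is a *cut* if $U_s$ is the smallest of $U_{s-L},\dots,U_{s+L}$. Every day is a cut with probability $\rho=1/(2L+1)$, and distinct cuts are more than $L$ apart.

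The seller pretends to start on day $-3L$, treating all days outside $\{1,\dots,T\}$ as empty. Epoch $0$ starts on day $-3L$, and each later cut starts a new epoch. Let $m(t)$ be the epoch containing day $t$. Then $m(T)\le M:=\lceil T/L\rceil+3$.

Put $K=L-\hat\tau$. If an epoch starts at a cut $s$, its *clean days* are $s+1,\dots,s+K$.

**The price distribution.** Let $\phi(x,\lambda)$ be the law of the median of three independent draws, two from $x$ and one from $\lambda$. It is linear in $\lambda$, and its distribution function is
$$\Lambda_i\big(1-(1-X_i)^2\big)+(1-\Lambda_i)X_i^2=X_i+(2\Lambda_i-1)V(X_i).\tag{1}$$
The seller keeps two distributions $w,\lambda$ of full support, and plays the solution $x$ of
$$x=\tfrac34w+\tfrac14\phi(x,\lambda).\tag{2}$$

---

**Algorithm 1: Pricing with random epochs and medians**

**Parameters:** $L$, a rate $\eta$, and an update rule, (B) or (H).

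Draw the cuts, and let $w$ and $\lambda$ be uniform. For each epoch $m=0,1,\dots$:

1. Solve (2) for $x$. Draw $I\sim x$ and announce the price $I/n$ for every day of the epoch. If $m=0$, skip the remaining steps.
2. Let $r$ be the average revenue on the epoch's clean days. Set $z=r$ under (B), and $z=1-r$ under (H).
3. For $k=1,\dots,n$, compute the scores
$$g_k=\frac{3z}{4x_I}\mathbb 1\{k=I\},\qquad g'_k=\frac{z}{4x_I}\,\phi(x,e_k)_I .$$
4. Replace $w$ by $w^+$ as follows, and update $\lambda$ in the same way using $g'$.
   - (B), log-barrier: $1/w_k^+=1/w_k-\eta g_k+\nu$, with $\nu\ge0$ chosen so that $\sum_kw^+_k=1$.
   - (H), Hedge: $w^+_k\propto w_ke^{-\eta g_k}$.

---

We write $x_m$ and $I_m$ for the distribution and draw of epoch $m$. By (2),
$$\langle w,g\rangle+\langle\lambda,g'\rangle=z\le1.\tag{3}$$

The algorithm respects the announcement rule. If an epoch starts at a cut $s$, the next starts no earlier than $s+L+1$. Its price is therefore not needed before day $s+K+1$.

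Let $f_t(i)=\frac in\mathbb 1\{\frac in\le v_t\}$. On a clean day $t$ we have $p_{t-1}=p_t=\dots=p_{t+\hat\tau}$. By the tie-breaking rule, no earlier buyer purchases on day $t$, and buyer $t$ purchases at once or never. Hence the feedback in epoch $m$ is $r=r_m(I_m)$, where
$$r_m=\frac1K\sum_{t\text{ clean in epoch }m}f_t\ \in[0,1]^n.$$
Given the cuts, the seller thus faces an oblivious bandit problem, and her prices do not depend on the patiences.

**Lemma 4.** *Equation (2) has a unique solution $x$ among distributions. It satisfies $V(W_i)\le\frac43V(X_i)$. If $x^+$ is the solution for $w^+,\lambda^+$, then*
$$|X_i^+-X_i|\le\tfrac32|W_i^+-W_i|+|\Lambda^+_i-\Lambda_i|\,V(X_i).$$

*Proof.* Put $s_i=2\Lambda_i-1\in[-1,1]$. By (1), equation (2) says that $X_i-\frac{s_i}3V(X_i)=W_i$. As a function of $X_i$, the left side maps $[0,1]$ onto itself with slope at least $2/3$. So the root is unique, and it is nondecreasing in $W_i$ and in $s_i$. Both of these are nondecreasing in $i$, and $W_n=1$, so $X$ is a distribution function.

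Next, $V(W_i)=V(X_i)\big(1-\frac{s_i}3(1-X_i)\big)\big(1+\frac{s_i}3X_i\big)$. One of the last two factors is at most $1$, and the other is at most $4/3$.

Finally, substituting $X_i$ into the equation for $X_i^+$ leaves an error of at most $|W_i^+-W_i|+\frac23|\Lambda_i^+-\Lambda_i|V(X_i)$. Dividing by the slope bound gives the last claim. ∎

### 3.1 From epochs to buyers

For a buyer with $j=nv_t\ge1$ and a vector $Z\in\mathbb R^n$, define
$$F_t(Z)=\frac1n\Big(jZ_j-\sum_{i<j}Z_i\Big),\qquad S_t(Z)=\frac1n\Big(jZ_j+\sum_{i<j}Z_i\Big).$$
On empty days both are zero. Summation by parts gives $\langle x,f_t\rangle=F_t(X)$ for any vector $x$ with partial sums $X$. Also $|F_t(Z)|\le S_t(|Z|)\le2\|Z\|_\infty$.

Let $\chi_t$ indicate that day $t$ is clean. For $t\ge1$, this means that one of the days $t-K,\dots,t-1$ is a cut, so $\mathbb E\chi_t=K\rho$. Let $\bar x_t=x_{m(t-3L)}$. We use two properties of this earlier distribution.

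- At most four updates separate $\bar x_t$ from $x_{m(t)}$ and from $x_{m(t)+1}$.
- It depends on the variables $U_s$ only for $s\le t-2L$. It is therefore independent of $\chi_t$, $\tau_t$ and the cuts after day $t$, taken together.

Call a vector $d_t$ a *drift bound* if it is a function of $\bar x_t$ and $|X_m-\bar X_t|\le d_t$ coordinatewise for $m\in\{m(t),m(t)+1\}$. Define
$$\mathcal R=\max_{k,\lambda^*}\ \mathbb E\sum_{m=1}^{m(T)}\Big\langle\tfrac34e_k+\tfrac14\phi(x_m,\lambda^*)-x_m,\ r_m\Big\rangle,\qquad \Sigma=\sum_{t=1}^T\mathbb E\,S_t\big(V(\bar X_t)\big).$$
By (2) and importance weighting, the expectation in $\mathcal R$ is the sum of the expected regrets of the two learners against $e_k$ and $\lambda^*$. Here the scores count as gains under (B) and as losses under (H).

**Lemma 5.** *For buyers with gap at most $D$ and any drift bounds $d_t$,*
$$\mathrm{Regret}_T\le\frac{4}{3\rho}\mathcal R+5\sum_{t=1}^T\mathbb E\,S_t(d_t)+\frac{\rho D}2\,\Sigma .$$

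*Proof.* **The payment of one buyer.** Let $m=m(t)$, and let $E$ be the event that $(t,t+\tau_t]$ contains a cut. This interval contains at most one cut, so $\Pr(E)=\rho\mu_t$ and
$$\Pr\big(y_t(\tau_t)\le i/n\big)=\mathbb E X_{m,i}+\mathbb E\big[\mathbb 1_E\,\mathbb 1\{I_m>i\}\,X_{m+1,i}\big].$$
Replace $X_{m+1,i}$ by $\bar X_{t,i}$. Then average over $I_m$, which turns its indicator into $1-X_{m,i}$. Finally, replace both occurrences of $X_{m,i}$ by $\bar X_{t,i}$. Each of the three replacements changes the expression by at most $\mathbb Ed_{t,i}$. Since $E$ is independent of $\bar x_t$, applying $F_t$ gives
$$\mathbb E\beta_t\ge\mathbb E\,F_t\big(\bar X_t+\rho\mu_tV(\bar X_t)\big)-3\,\mathbb E S_t(d_t).\tag{4}$$

**The thresholds.** Define
$$\theta_i=\max\big(\{\mu_s:v_s>i/n\}\cup\{-\hat\tau\}\big)-D/2 .$$
This sequence is nonincreasing, and $\rho|\theta_i|\le1/4$. A buyer with $j=nv_t\ge1$ has $\mu_t\le\theta_i+D/2$ for all $i<j$, by definition. She also has $\mu_t\ge\theta_j-D/2$, by the gap condition and $D\ge-\hat\tau$.

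Let $\lambda^*$ be the distribution with $\Lambda_i^*=\frac12(1-3\rho\theta_i)$ for $i<n$, and put $h(x)=\frac43x-\frac13\phi(x,\lambda^*)$. By (1), the partial sums of $h(x)$ are $X_i+\rho\theta_iV(X_i)$. In $F_t$, coordinate $j$ has a positive coefficient and the earlier coordinates have negative ones. So (4) implies
$$\mathbb E\beta_t\ge\mathbb E\langle h(\bar x_t),f_t\rangle-\frac{\rho D}2\,\mathbb ES_t\big(V(\bar X_t)\big)-3\,\mathbb ES_t(d_t).\tag{5}$$

**Comparison with a fixed price.** For each $k$, the definition of $\mathcal R$ gives
$$\mathbb E\sum_{t=1}^T\frac{\chi_t}{K\rho}\big\langle e_k-h(x_{m(t)}),f_t\big\rangle=\frac1\rho\,\mathbb E\sum_{m=1}^{m(T)}\langle e_k-h(x_m),r_m\rangle\le\frac4{3\rho}\mathcal R .$$
The map $z\mapsto z+\rho\theta_iV(z)$ is $2$-Lipschitz on $[0,1]$. So replacing $x_{m(t)}$ by $\bar x_t$ changes the inner product on the left by at most $2S_t(d_t)$. The factor $\chi_t/(K\rho)$ has mean one and is independent of $\bar x_t$. Therefore
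$$\sum_{t=1}^T\mathbb E\langle e_k-h(\bar x_t),f_t\rangle\le\frac4{3\rho}\mathcal R+2\sum_{t=1}^T\mathbb ES_t(d_t).$$
Combining this with (5) proves the lemma. ∎

### 3.2 Proof of Theorem 2

When $D<0$, the last term of Lemma 5 is negative. To use it, we bound both the drift and the estimation variance by multiples of $\eta\Sigma$. We need the following standard properties of the log-barrier, which we prove for completeness.

**Lemma 6.** *Let $\eta\le1/2$, $g\ge0$ and $\langle w,g\rangle\le1$. Then rule (B) is well defined, and $|w^+_k-w_k|\le2\eta w_k$ for all $k$. For any distribution $u$, the function $\Psi(w)=\sum_k(u_k/w_k+\log w_k)$ satisfies*
$$\eta\langle u-w^+,g\rangle\le\Psi(w)-\Psi(w^+).$$

*Proof.* We have $(1-\eta)/w_k\le1/w_k-\eta g_k\le1/w_k$. So a unique $\nu\ge0$ normalizes $w^+$, and
$$\frac{w_k}{1+\nu w_k}\le w_k^+\le(1+2\eta)w_k.$$
Let $w_l$ be the largest coordinate of $w$. Summing the identity $w_k-w^+_k=w_kw_k^+(\nu-\eta g_k)$ over $k$ gives
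$$\nu w_lw_l^+\le\eta\sum_kw_kg_kw_k^+\le2\eta w_l.$$
Hence $\nu w_l/(1+\nu w_l)\le\nu w_l^+\le2\eta$, and so $w_k^+\ge w_k/(1+\nu w_l)\ge(1-2\eta)w_k$.

For the last claim, $\log(w_k/w_k^+)\ge1-w_k^+/w_k=w_k^+(\nu-\eta g_k)$. Add $u_k(1/w_k-1/w_k^+)=u_k(\eta g_k-\nu)$ and sum over $k$. ∎

**The case $D<0$.** Use rule (B) with $L=3\hat\tau$ and $\eta=\rho|D|/(300n)\le1/50$.

Suppose that some numbers in $[0,1]$ have weighted average $y$, and that each weight changes by at most a $2\eta$ fraction while the total weight stays one. Applying the triangle inequality to the numbers and to their complements shows that the new average $y^+$ satisfies
$$|y^+-y|\le2\eta\min\{y,1-y\}\le4\eta V(y).\tag{6}$$

*Drift.* By (3) and Lemma 6, inequality (6) applies to $W_i$ and $\Lambda_i$. Lemma 4 then gives $|X^+_i-X_i|\le9\eta V(X_i)$. Since $V$ is $1$-Lipschitz, $V(X_i^+)\le(1+9\eta)V(X_i)$. Also $(1+9\eta)^4-1\le50\eta\le1$. Hence
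$$d_t=50\eta V(\bar X_t)\ \text{ is a drift bound, and }\ V(X_{m(t)})\le2V(\bar X_t).\tag{7}$$

*Variance.* Mix each of the comparators $e_k$ and $\lambda^*$ with a $1/M$ fraction of the uniform distribution. The expected scores lie in $[0,\frac34]$ and $[0,\frac14]$ respectively, so this costs at most $1$ in total. For a mixed comparator $u$, the function $\Psi$ is minimized at $u$. Its initial value exceeds that minimum by $\sum_k\log\frac1{nu_k}\le n\log M$. Telescoping Lemma 6 gives
$$\mathcal R\le1+\frac{2n\log M}\eta+\mathbb E\sum_{m=1}^{m(T)}\big(\langle w^+-w,g\rangle+\langle\lambda^+-\lambda,g'\rangle\big),$$
where each summand refers to the update in epoch $m$.

That summand equals $(r/x_I)(y^+-x_I)$, where $y^+=\frac34w_I^++\frac14\phi(x,\lambda^+)_I$. By (2), $x_I$ is an average of the numbers $\mathbb 1\{k=I\}$ and $\phi(x,e_k)_I$, with weights $\frac34w_k$ and $\frac14\lambda_k$. So (6) bounds the summand by $4\eta rV(x_I)/x_I$. Its conditional mean is therefore at most $4\eta\sum_ir_m(i)V(x_{m,i})$.

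With $X_0=0$, we have $V(x_i)=x_iX_{i-1}+x_i(1-X_i)\le V(X_{i-1})+V(X_i)$. It follows that $\sum_if_t(i)V(x_i)\le2nS_t(V(X))$. Using (7) and the independence of $\chi_t$ from $\bar x_t$,
$$\mathcal R\le1+\frac{2n\log M}{\eta}+16n\eta\rho\,\Sigma .$$

*Conclusion.* Lemma 5 now gives
$$\mathrm{Regret}_T\le\frac4{3\rho}\Big(1+\frac{2n\log M}\eta\Big)+\Big(\frac{64}3n\eta+250\eta-\frac{\rho|D|}2\Big)\Sigma .$$
Since $\rho|D|/2=150n\eta$ and $n\ge2$, the coefficient of $\Sigma$ is negative. Since $1/\rho\le7\hat\tau$, the first term is $O(n^2\hat\tau^2|D|^{-1}\log T)$.

**The case $D\ge0$.** We may assume $3\hat\tau\le T$, as the bound is otherwise trivial. Use rule (H) with
$$L=\max\Big\{3\hat\tau,\ \big\lceil D^{2/3}T^{1/3}(n\log n)^{-1/3}\big\rceil\Big\}\le T,\qquad\eta=\sqrt{\frac{\log n}{nM}}.$$

On nonnegative losses, Hedge has regret at most $\frac{\log n}\eta+\frac\eta2\sum_m\sum_kw_kg_k^2$. Every score is at most $1/x_I$. By (3), the second moments of the two learners therefore sum to at most $1/x_I$, which has mean $n$. Thus $\mathcal R=O(\sqrt{nM\log n})$.

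Since $w_k^+\ge w_k(1-\eta g_k)$, equation (3) shows that an update moves $w$ by at most $\eta$ in total variation. The same holds for $\lambda$. Lemma 4 gives $|X_i^+-X_i|\le2\eta$, so the constant vector $8\eta$ is a drift bound. Finally, $\Sigma\le T/2$. Lemma 5 yields
$$\mathrm{Regret}_T\le O\big(\sqrt{LnT\log n}+DT/L\big),$$
and substituting $L$ completes the proof. ∎

**Remark.** The gap condition is used only in passing from (4) to (5). For a buyer who violates it, (5) fails by at most $3\rho\hat\tau\,\mathbb ES_t(V(\bar X_t))\le1/4$. So suppose the condition holds after $C$ buyers are ignored. Defining $\theta$ from the others gives Theorem 2 with an additive $C/4$, and the seller need not know $C$.

## 4 Lower Bounds

Fix a *low* type $(v,a)$ and a *high* type $(v',b)$ in $\mathcal M$, with $v<v'$. We treat the three possible orders of $a$ and $b$ in turn. Each construction draws the buyers at random, independently of the seller, which suffices for a worst-case bound. Throughout, $T$ is sufficiently large in terms of $n$ and $\hat\tau$, and implicit constants depend only on $n$.

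### 4.1 The high type waits longer

We use the following result.

**Theorem 7** (Dekel et al. [5, Theorem 3]). *Let $c>0$ and $T>6c$. For every randomized two-armed bandit player, there are rewards $g_1,\dots,g_T\in[0,1]^2$ on which her expected regret, plus $c$ times her expected number of switches, is $\tilde\Omega(c^{1/3}T^{2/3})$.*

**Proposition 8.** *If $b>a$, then $\mathrm{Regret}_T(\mathcal M)=\tilde\Omega(T^{2/3})$. If also $(v,b)\in\mathcal M$, then $\mathrm{Regret}_T(\mathcal M)=\tilde\Omega((b-a)^{1/3}T^{2/3})$.*

*Proof.* For the first claim, let $\ell=(v,a)$ and $H=1$. For the second, let $\ell=(v,b)$ and $H=b-a$. Put $\kappa=1/(8n^2)$. Given rewards $g_t$, draw the buyers independently as follows, leaving the day empty with the remaining probability.

| Case | Probability | Buyer $t$ |
|---|---|---|
| High | $v/2$ | high |
| Low | $(v'-v)/2-\kappa v$ | low |
| Test 1 | $\kappa v'$ | $\ell$ with probability $g_t(1)$, otherwise empty |
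| Test 2 | $\kappa v$ | high with probability $g_t(2)$, otherwise $\ell$ |

Say that day $t$ is on *side 1* if $y_t(b)\le v$, and on *side 2* otherwise. Call it *wasteful* unless $y_t(a)=y_t(b)=v$ or $y_t(b)=v'$. These properties are determined before buyer $t$ is drawn.

*Revenue.* On a non-wasteful day on side $i$, the expected payment is
$$vv'/2+\kappa vv'g_t(i).$$
The fixed prices $v$ and $v'$ earn this amount every day, with $i=1$ and $i=2$ respectively.

On any day, the first two rows of the table contribute at most
$$\tfrac12\Big(v\,y_t(b)\,\mathbb 1\{y_t(b)\le v'\}+(v'-v)\,y_t(a)\,\mathbb 1\{y_t(a)\le v\}\Big).$$
If $y_t(b)>v$, the second term vanishes, because $y_t(a)\ge y_t(b)$. If $y_t(b)\le v$, both types pay at most $v$. So the expression is at most $vv'/2$, with equality only on non-wasteful days. Both quantities are multiples of $1/(2n^2)=4\kappa$. The tests contribute at most $2\kappa$. A wasteful day therefore earns at most $vv'/2-2\kappa$.

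*Changes of side.* Let $Q$ be the number of wasteful days. If day $t-1$ is on side 2 and day $t$ is on side 1, then $p_t,\dots,p_{t+b-1}>v\ge p_{t+b}$. The days $t,\dots,t+b-a-1$ are then wasteful and on side 1. These intervals are disjoint for different changes, and only the last can extend past $T$. So the side changes at most $2Q/(b-a)+3$ times.

*Simulation.* We turn the seller into a bandit player. In round $t$, the player draws a row of the table. She must then determine whether, when and at what price the buyer purchases.

- On side 2, a Test 1 buyer never purchases, so only $g_t(2)$ can matter.
- On side 1, the two outcomes of Test 2 behave identically if the day is not wasteful, or if $\ell=(v,b)$. Then only $g_t(1)$ can matter.

The player pulls the arm equal to the day's side, with one exception. If $\ell=(v,a)$ and Test 2 is drawn on a wasteful day, she pulls arm 2. In every case her single pull suffices to simulate the purchase, so she can report the correct daily revenues to the seller.

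Her number of switches $S$, counting the first round, is at most $4Q/H+4$. Her arm equals the side on all non-wasteful days. Let $\mathrm{Reg}$ denote her expected bandit regret. The seller's expected regret is at least
$$\kappa vv'\,\mathrm{Reg}+2\kappa\,\mathbb EQ\ \ge\ \kappa vv'\Big(\mathrm{Reg}+\frac H2\,\mathbb ES-2H\Big).$$
Apply Theorem 7 with $c=H/2$. ∎

### 4.2 Equal patience

**Proposition 9.** *If $b=a$, then $\mathrm{Regret}_T(\mathcal M)=\Omega\big(\sqrt{(\hat\tau-a+1)T}\big)$.*

*Proof.* Take $N=\lfloor T/B\rfloor$ blocks of $B=\hat\tau-a+1$ days, and leave the remaining days empty. Independently fill each block with high buyers with probability $v/v'$, and with low buyers otherwise.

All prices seen by a block's buyers are announced before the first of them acts. These prices are thus independent of the block's type, so each buyer pays at most $v$ in expectation. If $Z$ blocks are high, the best fixed price earns at least
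$$B\max\{vN,v'Z\}=BvN+Bv'(Z-\mathbb EZ)^+.$$
By the central limit theorem, $\mathbb E(Z-\mathbb EZ)^+=\Omega(\sqrt N)$. ∎

### 4.3 The low type waits longer

Here the seller must check, at every time scale, whether low buyers have become more frequent.

**Proposition 10.** *If $b<a$ and $B=\min\{a+1,\hat\tau-a+1\}$, then*
$$\mathrm{Regret}_T(\mathcal M)=\Omega\Big(\frac{B(b+1)}{a-b}\log T\Big).$$

*Proof.* Put $\sigma=\frac{b+1}{a+1}$, $\gamma=1-\sigma$, $q=(v'-v)/4$ and $u=qv$. Among the days $s\le t$, let $A_t$ count those with $y_s(a)\le v$, and let $C_t$ count those with $y_s(b)\le v$. We first show that
$$C_t\ge\sigma A_t-2a.\tag{8}$$

List the days in $[1,t+a]$ whose price is at most $v$. Let $\delta_1,\delta_2,\dots$ be their distances from their predecessors in the list, with $\delta_1=\infty$. Exactly $\sum_k\min\{\delta_k,b+1\}$ integers $s$ have a listed day in $[s,s+b]$. At most $2a$ of these integers lie outside $[1,t]$. The sum is at least $\sigma\sum_k\min\{\delta_k,a+1\}\ge\sigma A_t$, which proves (8).

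Divide time into blocks of $B$ days, the last possibly shorter. A block of *intensity* $\zeta\in[0,2]$ is all high with probability $v/4$, all low with probability $q\zeta$, and otherwise empty. Blocks are independent. As in Proposition 9, the prices seen by a block's buyers are independent of its type. Given those prices, buyer $s$ pays in expectation at most
$$vv'/4+u\big(\zeta\,\mathbb 1\{y_s(a)\le v\}-\mathbb 1\{y_s(b)\le v\}\big).\tag{9}$$
The fixed prices $v'$ and $v$ earn $vv'/4$ and $vv'/4+u(\zeta-1)$ per day, respectively.

Fix a seller, and write her worst-case regret as $u(G-2a)$. We may assume $G\le T^{1/4}$, since otherwise we are done.

*The baseline.* Under $\mathbb P_0$, every block has intensity $\sigma^2$. Comparing with the price $v'$ and using (8) and (9) gives
$$\sigma\gamma\,\mathbb E_0A_T\le G.\tag{10}$$

*The alternatives.* Consider the times $t=5^kB$ that lie in $[\sqrt T,T/5]$. There are $\Omega(\log T)$ of them, and the intervals $(t,5t]$ are disjoint. Under $\mathbb P_t$, the intensity is $\sigma^2$ up to day $t$ and $1+\gamma$ on $(t,5t]$. Later days are empty.

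Since $1-\sigma^2\le2\gamma$, the price $v$ earns at least $5t\,vv'/4+2u\gamma t$ in expectation under $\mathbb P_t$. By (8) and (9), the seller earns at most $5t\,vv'/4+u(2\gamma\,\mathbb E_tA_{5t}+2a)$. Hence
$$\mathbb E_tA_{5t}\ge t-\frac{G}{2\gamma}.$$
Together with (10), this shows that for large $T$ the means of $A_{5t}/(5t)\in[0,1]$ under $\mathbb P_t$ and $\mathbb P_0$ differ by at least $1/6$.

*Information.* Call a block *revealing* if it contains a day with $y_s(a)\le v$. Consider a transcript that records the seller's coins, the type of each revealing block, and, for each other block, only whether it is high. Low buyers in non-revealing blocks never purchase. So the transcript determines all revenues and prices, and its past determines whether the next block is revealing.

By Pinsker's inequality, the relative entropy of the transcript through day $5t$, under $\mathbb P_0$ with respect to $\mathbb P_t$, is at least $1/18$. In the chain rule, only revealing blocks in $(t,5t]$ contribute. For such a block, the two laws differ by moving mass at most $3q\gamma$ between "empty" and "low". Under $\mathbb P_t$, these outcomes have probability at least $1/2$ and $q$ respectively. Bounding relative entropy by the $\chi^2$ divergence, the block contributes at most
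$$(3q\gamma)^2(2+1/q)\le4\gamma^2 .$$
Under $\mathbb P_0$, each interval therefore contains at least $1/(72\gamma^2)$ revealing blocks in expectation. Their expected total number is $\Omega(\gamma^{-2}\log T)$.

*The cost of information.* The days with $y_s(a)\le v$ form runs of length at least $a+1\ge B$, except possibly for two runs at the ends of $[1,T]$. A run of length $l$ meets at most $l/B+2$ blocks. So there are at most $3A_T/B+4$ revealing blocks, and $\mathbb E_0A_T=\Omega(B\gamma^{-2}\log T)$.

By (10), $G=\Omega(B(\sigma/\gamma)\log T)$. Since $\sigma/\gamma=(b+1)/(a-b)$, the proposition follows. ∎

### 4.4 Proofs of Theorems 1 and 3

For Theorem 1, every sequence from $\mathcal M$ has gap at most $D(\mathcal M)$, so Theorem 2 gives the upper bounds. For the lower bounds, apply Proposition 8, 9 or 10 to a pair of types that attains $D(\mathcal M)$.

For Theorem 3, fix positive prices $v<v'$.

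- If $D>0$, take the market $\{(v,0),(v,D),(v',D)\}$ and apply Proposition 8.
- If $D\le0$, put $a=\lfloor\hat\tau/2\rfloor$ and $b=a+D$, and take the market $\{(v,a),(v',b)\}$. Then $B\ge\hat\tau/2$ and $b+1\ge\hat\tau/4$, so Proposition 9 or 10 gives the claim.

Adding the type $(v,\hat\tau)$ makes the maximal patience exactly $\hat\tau$ without changing the gap. ∎

## 5 Discussion

Whether patience hurts a learning seller depends on who is patient. One pair of types in which the higher value waits longer forces regret $\tilde\Omega(T^{2/3})$. Without such a pair, the $\sqrt T$ rate of impatient buyers is attainable. If patience strictly decreases with value, the regret is logarithmic.

The classification is the same in the stronger feedback model of [12], where each buyer's payment is revealed on her arrival. The simulation in Proposition 8 and the transcript in Proposition 10 both determine individual payments, and Proposition 9 allows full feedback.

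Several questions remain. We have not determined the optimal dependence on $n$, and for very fine grids the bound of [12] is stronger than ours. We have also not determined the logarithmic factor when $D>0$, where [9] suggests the rate $(T/\log T)^{2/3}$. For random patience, we showed that the condition on means suffices for the faster rates, but not that it is necessary. Finally, Algorithm 1 is tuned with an upper bound on the gap. It would be interesting to attain all three rates without that knowledge.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] O. Besbes and I. Lobel. Intertemporal price discrimination: Structure and computation of optimal policies. *Management Science*, 61(1):92–110, 2015.

[3] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

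[4] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

[5] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014. arXiv:1310.2997.

[6] M. Feldman, T. Koren, R. Livni, Y. Mansour, and A. Zohar. Online pricing with strategic and patient buyers. In *NIPS*, 2016.

[7] Q. Feng, R. Zhu, and S. Jasin. Phase transitions in learning and earning under price protection guarantee. arXiv:2211.01798, 2022.

[8] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

[9] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[10] G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

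[11] R. D. Kleinberg and F. T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

[12] T. Koren, R. Livni, and Y. Mansour. Bandits with movement costs and adaptive pricing. In *COLT*, 2017. arXiv:1702.07444.

[13] E.-H. Mashiah, I. Attias, and Y. Mansour. Learning revenue maximization using posted prices for stochastic strategic patient buyers. arXiv:2202.06143, 2022.

[14] B. Matérn. *Spatial Variation*. Springer, second edition, 1986.

[15] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. In *COLT*, 2020.

[16] X. Su. Intertemporal pricing with strategic customer behavior. *Management Science*, 53(5), 2007.

[17] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

[18] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

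[19] H. Zhang and S. Jasin. Online learning and optimization of (some) cyclic pricing policies in the presence of patient customers. *Manufacturing & Service Operations Management*, 2022.
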